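# When and Why Sign Methods Need Optimizer State: A Theoretical Study Based on Memory–Sample Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD and Muon reach stationary points with a number of stochastic gradients that does not depend on the dimension. Both rely on a buffer as large as the model, for momentum or for accumulating a mini-batch. Many recent optimizers shrink or remove this buffer, and it has been unknown whether the dimension-free guarantee can survive. We prove that it cannot. Suppose the objective is $\ell_\infty$-smooth and the coordinate-wise standard deviations of the noise sum to at most $\sigma$ at every point. In high dimension, the best optimizer with $M$ bits of state then needs $\widetilde\Theta\big((1+d/M)\,\sigma^2L\Delta/\epsilon^4\big)$ gradients to find an $\epsilon$-stationary point in the $\ell_1$-norm. The lower bound allows arbitrary computation and unlimited precision in the weights. For optimizers that do not read their weights, a polynomial penalty persists under the stricter adaptive-variance model used to analyze momentum methods. Finally, matching Muon on $m\times m$ matrices requires $\Omega(m^2)$ bits, which is optimal up to a logarithm.

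## 1 Introduction

Optimizer state is one of the largest memory costs in training language models. This has led to factored states (Shazeer and Stern, 2018; Anil et al., 2019), low-rank states (Zhao et al., 2024), and nearly stateless methods (Ma et al., 2024; Glentis et al., 2026). The last two works ask how little state suffices to retain the advantage of modern optimizers over SGD.

Euclidean theory cannot address this question, because stateless SGD is already optimal there (Arjevani et al., 2023). Tao et al. (2026a) identified a setting in which the question has content. Under $\ell_\infty$-smoothness and coordinate-wise noise of total size $\sigma$, SignSGD finds an $\epsilon$-stationary point in the $\ell_1$-norm with $O(N_\star)$ gradients, where

$$N_\star=\sigma^2L\Delta/\epsilon^4 .$$

SGD can be $d$ times slower. However, SignSGD averages about $\sigma^2/\epsilon^2$ gradients before each move, and this average occupies $d$ numbers. Their lower bounds concern fixed update rules, so they leave open whether some other rule attains $N_\star$ with a small state.

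We answer this question using the mechanism behind their separation: *noise concentrated on few coordinates can be very large while costing little in $\ell_1$*. They use such noise to slow down SGD. We use it to conceal the gradient. In our main construction, a single stochastic gradient reveals almost nothing about the descent direction, although the average of a batch recovers it. Combining samples then requires memory.

Our contributions are the following.

- **A tight memory–sample trade-off.** With $M$ bits of state, the optimal complexity in the sign geometry is $\widetilde\Theta((1+d/M)N_\star)$ (Theorems 1 and 2). Here the noise profile may vary with the point.
- **Necessity of linear state under adaptive variance.** Even when one fixed weighting controls the noise everywhere, an optimizer that does not read its weights needs $\Omega(d)$ bits to attain $O(N_\star)$ (Theorem 3).
- **Extension to Muon.** On $m\times n$ matrices with $m\le n$, a state of $M$ bits costs a factor $\widetilde\Omega(\sqrt{m^2/M})$, while $\widetilde O(mn)$ bits cost nothing (Theorems 4 and 5).

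## 2 Related Work

**Sign-based methods.** SignSGD is due to Bernstein et al. (2018), and Muon to Jordan et al. (2024). Tao et al. (2026a,b) separate them from SGD and momentum SGD. Xie et al. (2025) prove dimension-free rates for normalized steepest descent with momentum under adaptive variance. Zhang and Lin (2026) and Hübler et al. (2026) prove lower bounds under nuclear-norm moment assumptions. None of these bounds depends on a memory budget.

**Memory-efficient optimizers.** Convergence guarantees are known for several compressed states (Anil et al., 2019; Nguyen and Nguyen, 2024). Yang et al. (2026) obtain a $T^{-1/4}$ rate for a low-rank version of Muon under a mixed stationarity measure. Our results are consistent with theirs, since the penalty we prove lies in the dimension dependence. Our upper bound uses block-coordinate updates, a familiar way to save memory (Luo et al., 2024).

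**Lower complexity bounds.** Following Woodworth and Srebro (2019), memory–query trade-offs have been proved for convex optimization (Marsden et al., 2022; Menart et al., 2026). Wu et al. (2026) treat streaming mean estimation. These models charge for all stored information, including the answer, whereas we charge only for the state beyond the weights. Acharya et al. (2021) limit the number of bits extracted from each gradient, whereas our optimizers may write an entire gradient into the weights. Our hard objective builds on the chains of Carmon et al. (2020) and Arjevani et al. (2023).

## 3 Optimizers with $M$ Bits: Upper Bound and Lower Bound

### 3.1 Notations and Assumptions

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ from $x_0=0$. The letters $c,C$ denote positive universal constants. Throughout, $\sigma\ge\epsilon$ and $L\Delta\ge C\epsilon^2$.

**Assumption 1a (Initial gap).** $f(0)-\inf f\le\Delta$.

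**Assumption 2a (Pointwise separable noise).** A call at $x$ returns a fresh sample $g$ with mean $\nabla f(x)$. The standard deviations $\sigma_i(x)$ of its coordinates satisfy $\sum_i\sigma_i(x)\le\sigma$.

**Assumption 3a ($\ell_\infty$-smoothness).** $\|\nabla f(x)-\nabla f(x')\|_1\le L\|x-x'\|_\infty$.

Tao et al. (2026a) bound each $\sigma_i(x)$ by a constant $\sigma_i$. Assumption 2a is weaker, but their upper bound for SignSGD holds under it with the same proof. Section 4 treats a stricter noise model.

**Definition ($M$-bit optimizer).** At step $t$, the optimizer receives one sample $g_t$ at $x_t$ and computes

$$(x_{t+1},s_{t+1})=\mathcal A_t(\omega,x_t,s_t,g_t),\qquad s_t\in\{0,1\}^M .$$

The maps $\mathcal A_t$ are arbitrary measurable functions, and $\omega$ is a random seed of unlimited length. The iterates lie in a countable set $\mathcal X$ that does not depend on the seed, for example $\mathbb Q^d$.

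Schedules, random projections and computation within a step are therefore free. A buffer that accumulates several oracle calls counts as state. We say that an optimizer *needs more than $N$ calls* on an instance if, with probability at least $3/4$, all of $x_0,\dots,x_N$ have gradient norm at least $2\epsilon$.

### 3.2 Upper Bound Theory

**Algorithm 1 (Block SignSGD).** Split the coordinates into $q$ blocks. In each epoch, draw $\lceil q/2\rceil$ distinct blocks in random order. For each of them:

1. Take $B$ samples at the current point and accumulate their quantized entries in this block.
2. Move the block by $-\eta$ times the sign of the accumulator, and clear the accumulator.

**Theorem 1.** Let $b=\lceil C\log(d\sigma L\Delta/\epsilon^3)\rceil$ and $M\ge b$. Under Assumptions 1a–3a, Algorithm 1 can be run with $M$ bits and $O((1+bd/M)N_\star)$ calls so that the starting point $x$ of a uniformly random epoch satisfies $\mathbb E\|\nabla f(x)\|_1\le\epsilon$.

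The proof is in Appendix A.

### 3.3 Lower Bound Theory

**Theorem 2.** Let $M\ge0$ and $H=1+d/(M+1)$. Suppose that

$$\sigma\ge C\epsilon\log^{3/2}(2H),\qquad d\ge C(L\Delta/\epsilon^2)^2\log(d\sigma/\epsilon).$$

For every $M$-bit optimizer, there is an instance satisfying Assumptions 1a–3a on which it needs more than

$$\frac{cH}{\log^3(2H)}\cdot\frac{\sigma^2L\Delta}{\epsilon^4}$$

calls.

This matches Theorem 1 up to logarithms. The logarithm in the lower bound involves only $H$, so attaining $O(N_\star)$ requires $M=\Omega(d)$. To our knowledge, this is the first lower bound on optimizer state in this geometry. The full proof is in Appendices B and C.

*Proof sketch.*

**Step 1: A chain of hidden targets.** The objective has $T\asymp L\Delta/\epsilon^2$ stages. Passing a stage requires approaching a hidden vector $u$, which takes $\Omega(d)$ bits of information. As in the zero-or-spike oracles of Arjevani et al. (2023) and Tao et al. (2026a), a reply involves $u$ only with probability about $\epsilon^2/\sigma^2$, up to logarithms.

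**Step 2: Concealing the target with sparse noise.** Let $I=P_0,P_1,\dots,P_k$ be coordinate projections, each keeping a random half of the previous one. Then

$$u=\sum_{i<k}2^i(P_i-2P_{i+1})u+2^kP_ku. \tag{1}$$

The oracle returns one term, chosen at random and rescaled. Term $i$ is $2^i$ times larger than $u$ but $2^i$ times sparser, so its cost in $\ell_1$ does not grow. Every term except the last has uniformly random signs. The cancellation between adjacent scales is the one behind the two-envelope paradox.

**Step 3: Erasing loops.** Every point has its own projections. To gain from two samples at one point, the optimizer must stay there or return there. In both cases the weights are exactly what they were before, so only the state carries information from the earlier sample.

**Step 4: Counting.** With $2^k\approx H$, each informative reply contributes $O(M+1)$ bits. A stage therefore takes $\Omega(H)$ informative replies.

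## 4 Why the State Matters: Comparison under Adaptive Variance

The noise profile in Theorem 2 changes from point to point. Momentum methods are analyzed under a stricter condition, the diagonal adaptive variance of Xie et al. (2025).

**Assumption 4a (Adaptive variance).** The oracle is unbiased, and there is a positive probability vector $\pi$, unknown to the optimizer, such that $\sum_i\sigma_i(x)^2/\pi_i\le\sigma^2$ for all $x$.

By Cauchy–Schwarz, this implies Assumption 2a. A lower bound in this model has to restrict access to the weights, since an optimizer could otherwise keep its accumulator in their insignificant digits. We call an optimizer *write-only* if $x_{t+1}-x_t$ and $s_{t+1}$ depend only on $(t,\omega,s_t,g_t)$. This permits any normalization, whitening, projection or sketch of the gradients.

**Theorem 3.** Let $M'=M+(L\Delta/\epsilon^2)^4\log^2(d\sigma/\epsilon)$. Suppose that $d\ge CM'$ and $\sigma\ge C\epsilon d^{1/4}$. For every write-only $M$-bit optimizer, there is an instance satisfying Assumptions 1a, 3a and 4a on which it needs more than $c(d/M')^{1/40}N_\star$ calls.

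Algorithm 1 is write-only. Hence, in high dimension, $\widetilde\Theta(d)$ bits are again necessary and sufficient for the dimension-free rate.

The proof, in Appendix D, uses one fixed sparse set of noisy coordinates. A small state cannot identify this set, so writing the signal into the weights also writes much larger noise. The signal is available only while the weights stay bounded, which limits how much of it can accumulate.

## 5 Matrix Optimizers

### 5.1 Notations and Assumptions

Let $f:\mathbb R^{m\times n}\to\mathbb R$ with $m\le n$, and measure stationarity in the nuclear norm $\|\cdot\|_*$.

**Assumption 1b.** $f(0)-\inf f\le\Delta$.

**Assumption 2b.** At every $X$, the noise $\Xi=G-\nabla f(X)$ has mean zero and $\operatorname{tr}(\mathbb E\,\Xi\Xi^\top)^{1/2}\le\sigma$.

**Assumption 3b.** $\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|_{\rm op}$.

### 5.2 Upper Bound Theory

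**Theorem 4.** Under Assumptions 1b–3b, mini-batch Muon with an accumulator of $O(mn\log(mn\sigma L\Delta/\epsilon^3))$ bits finds a point with $\mathbb E\|\nabla f(X)\|_*\le\epsilon$ in $O(N_\star)$ calls.

### 5.3 Lower Bound Theory

**Theorem 5.** Let $H=1+m^2/(M+1)$. Suppose that

$$\sigma\ge C\epsilon H^{1/4}\log^{3/2}(2H),\qquad m^2\ge C(L\Delta/\epsilon^2)^2\log(m\sigma/\epsilon).$$

For every $M$-bit optimizer, there is an instance satisfying Assumptions 1b–3b on which it needs more than $c\sqrt H\,N_\star/\log^3(2H)$ calls.

Embedding the vector instance on the diagonal would only show that $\Omega(m)$ bits are necessary. We obtain $\Omega(m^2)$ by applying (1) to random subspaces. In particular, on square matrices, a rank-$k$ state stored with logarithmic precision loses a factor $\widetilde\Omega(\sqrt{m/k})$.

## 6 Conclusion

The dimension-free rates of SignSGD and Muon require a state proportional to the number of parameters, for vectors and for square matrices. In the vector case with pointwise noise, memory and samples trade off inversely, up to logarithms.

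We do not know the sharp exponents in Theorems 3 and 5. Our lower bounds also do not cover the strictest noise model, with a fixed variance bound for each coordinate.

## Appendix A. Proofs of Theorems 1 and 4

Let $D$ be the number of parameters. Take $\eta=\epsilon/(20L)$, $B=\lceil(16\sigma/\epsilon)^2\rceil$, and $K=\lceil160L\Delta/\epsilon^2\rceil$ epochs. The initial gradient has norm at most $\sqrt{2L\Delta}$, so every true gradient on the trajectory has norm at most $G=\sqrt{2L\Delta}+L\eta K$.

Put $\xi=\epsilon/(32D)$. Clip each sample entry at magnitude $G+\sigma^2/\xi$, and round it to a multiple of $\xi$. Each entry has variance at most $\sigma^2$, so its expected error is at most $2\xi$. The expected entrywise $\ell_1$ error is thus at most $\epsilon/16$. An accumulator entry fits in $b$ bits, so blocks of size $\lfloor M/b\rfloor$ give $q=O(1+bd/M)$.

Consider an epoch starting at $x$, and let $h=\lceil q/2\rceil$. Let $I_l$ be its $l$-th block, and let $\hat g_l$ be the average of the full quantized samples drawn for that block. All points of the epoch are within $\eta$ of $x$ in $\ell_\infty$, so

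$$\mathbb E\|\hat g_l-\nabla f(x)\|_1\le e:=L\eta+\sigma/\sqrt B+\epsilon/16 .$$

Given the earlier blocks and samples, $I_l$ is independent of $\hat g_l$ and uniform among at least $h$ blocks. Hence

$$\sum_{l\le h}\mathbb E\|(\hat g_l-\nabla f(x))_{I_l}\|_1\le e.$$

Every block is selected with probability at least $1/2$. Since $a^\top\operatorname{sign}(a')\ge\|a\|_1-2\|a-a'\|_1$, the endpoint $x^+$ of the epoch satisfies

$$\mathbb Ef(x^+)\le f(x)-\tfrac\eta2\|\nabla f(x)\|_1+2\eta e+\tfrac12L\eta^2 .$$

Summing over epochs bounds the average expected gradient norm by $2\Delta/(\eta K)+4e+L\eta\le\epsilon$. The number of calls is $KhB$. This proves Theorem 1.

For Theorem 4, use a single block and the matrix sign. The nuclear norm is at most the entrywise $\ell_1$-norm. By concavity of $\operatorname{tr}(\cdot)^{1/2}$, the averaged noise has expected nuclear norm at most $\sigma/\sqrt B$. The same calculation therefore applies. ∎

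## Appendix B. The Hard Objective

### B.1 Geometry

We treat both geometries together.

- For vectors, put $D=\kappa=d$.
- For matrices, let $r$ be the largest power of two not exceeding $m$. We use only the upper-left $r\times r$ block, and put $D=r^2$ and $\kappa=r$.

From now on, $\langle\cdot,\cdot\rangle$ is the entrywise inner product divided by $\kappa$, and $|\cdot|$ is its norm. Gradients refer to this inner product, so they are $\kappa$ times the usual ones. Let $\|\cdot\|$ be the $\ell_\infty$ or operator norm, and let $\|\cdot\|_\circ$ be the $\ell_1$ or nuclear norm divided by $\kappa$. Stationarity is now measured by $\|\cdot\|_\circ$, and noise sizes are also divided by $\kappa$. We have $\|x\|_\circ\le|x|\le\|x\|$.

We use two classical results.

- There is a subspace $E$ of dimension at least $3c_1D$ on which $\|x\|_\circ\ge c_1|x|$, for a universal $c_1>0$ (Figiel et al., 1977).
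- Every $k$-dimensional central section of $[-1,1]^d$ has volume at least $2^k$ (Vaaler, 1979).

Fix $E_2\subset E$ of dimension $d_2=\lceil c_1D\rceil\le D/2$. Choose a universal $\delta\in(0,1)$ so that a ball in $E_2$ of unnormalized Euclidean radius $16\delta\sqrt D$ has volume at most $8^{-d_2}$.

**Lemma 1.** There is a set $\mathcal U\subset E_2$ of at least $e^{c_1D}$ points with $\|u\|\le1$ and pairwise distances $|u-u'|\ge4\delta$.

*Proof.* Take a maximal separated set. The balls of radius $4\delta$ around its points cover $\{u\in E_2:\|u\|\le1\}$. For vectors, compare volumes using Vaaler's theorem.

For matrices, let $Z$ be the projection onto $E_2$ of a standard Gaussian matrix. Jensen's inequality gives $\mathbb E\|Z\|\le2\sqrt r$. Thus $Z/(4\sqrt r)$ lies in the covered set with probability at least $1/2$. It lies in any one ball with probability at most $8^{-d_2}$. ∎

### B.2 Construction

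Given a number of stages $T$ and a horizon $N$, fix $E_1\subset E$ orthogonal to $E_2$, of dimension $d_1=\lceil CT^2\log(2NT)\rceil$. The dimension hypotheses of our theorems ensure that this fits for the values of $T$ and $N$ used below. Write $w$ and $y$ for the projections of $x$ onto $E_1$ and $E_2$. Let $v_1,\dots,v_T\in E_1$ be orthonormal, and let $u_1,\dots,u_T\in E_2$ satisfy $|u_j|\le1$.

We use the following functions.

- $\Theta$ is smooth and nonincreasing, equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and has $|\Theta'|\le2$.
- $h_R(t)=\int_0^t\min\{s_+,R\}\,ds$, and $\phi(t)=1/(1+e^{-t})$.
- $a(t)$ equals $0$ for $t\le1$, equals $\sin^2(t-1)$ on $[1,1+\pi/2]$, and equals $1$ afterwards.

For $z\in\mathbb R^T$, with the convention $a(z_0)=1$, define

$$\beta_j(z)=a(z_{j-1})\prod_{i=j}^T(1-a(z_i)),$$

$$Q_j(y,z_j)=\Theta(|y|/6)\langle u_j,y\rangle+\Theta(|y-u_j|/\delta)\,\phi(z_j),$$

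$$F(z,y)=h_6(|y|)+\sum_{i=1}^T\big[h_1(-z_i-1)-27a(z_i)\big]-\sum_{j=1}^T\beta_j(z)Q_j(y,z_j).$$

With $\rho=C_0T$ for a large constant $C_0$, set

$$z_i=\langle v_i,\Theta(|w|/2\rho)w\rangle,\qquad \bar f(x)=F(z,y)+h_\rho(|w|-\rho).$$

**Lemma 2.** The gradient of $\bar f$ is $C_1$-Lipschitz in $|\cdot|$, and $\bar f(0)-\inf\bar f\le40T$. If $z_T\le1$, then $\|\nabla\bar f(x)\|_\circ\ge c_2$. Both $C_1$ and $c_2$ are universal.

*Proof.* **Gap.** Let $X_0=1$, and let $X_i\sim\operatorname{Bernoulli}(a_i)$ be independent, where $a_i=a(z_i)$. Then $\beta_j$ is the probability that the last $1$ has index $j-1$. Hence $\sum_j\beta_j=1-a_T$. Since $|Q_j|\le13$ and $\bar f(0)\le0$, the gap is at most $27T+13$.

**Smoothness.** For constants $|c_j|\le1$, we can write $\sum_jc_j\beta_j=\mathbb E\,c(X)$ with $|c|\le1$. Let $D_i$ and $D_{il}$ be the expected first and second discrete differences of $c$. Parseval's identity gives

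$$\sum_ia_i(1-a_i)D_i^2+\sum_{i<l}a_i(1-a_i)a_l(1-a_l)D_{il}^2\le1.$$

The first derivatives of $\sum_jc_j\beta_j$ are $a'(z_i)D_i$. Its Hessian has off-diagonal entries $a'(z_i)a'(z_l)D_{il}$ and diagonal entries $a''(z_i)D_i$. Since $(a')^2=4a(1-a)$, the gradient and the Hessian have bounded norm, almost everywhere.

Apply this with $c_j$ proportional to the value, or to a directional derivative, of $Q_j$. The product rule shows that $\nabla F$ is $C$-Lipschitz. Moreover,

$$-\partial_iF=h_1'(-z_i-1)+\lambda_ia'(z_i)+\beta_i\,\Theta(|y-u_i|/\delta)\,\phi'(z_i),\qquad 1\le\lambda_i\le53. \tag{2}$$

Thus $\|\nabla_zF\|_2\le C\sqrt T$ and $z_i\partial_iF\ge-C$. The map $w\mapsto\Theta(|w|/2\rho)w$ has first derivative $O(1)$ and second derivative $O(1/\rho)$. Smoothness of $\bar f$ follows.

**The gradient of $F$ is large.** For $|y|\le6$, the $y$-gradient of $h_6(|y|)-Q_j$ is $y-u_j$ times a scalar that is at least $1$. For $|y|\ge6$, its norm is at least $6-5=1$. In both cases its norm lies between $\min\{1,|y-u_j|\}$ and $C$.

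Suppose that $z_T\le1$ and that $\nabla F$ has norm below a small constant $c_0$. All terms in (2) are nonnegative, so $\sum_ia_i(1-a_i)\le c_0^2/4$. Therefore $X$ takes a single value with probability at least $1-c_0^2$, and $X_T=0$. It follows that some $j\le T$ has $\beta_j\ge1-c_0^2$ and $a_j\le1/2$. Hence $z_j<2$, and the first term of (2) gives $z_j>-2$.

Since $\sum_i\beta_i=1$, the bound on $\nabla_yF$ implies

$$\min\{1,|y-u_j|\}\le c_0+Cc_0^2<\delta.$$

The last term of (2) is then at least $\phi'(2)/2>c_0$ for $i=j$, a contradiction.

**The gradient of $\bar f$ is large.** If $|w|\ge2\rho$, then $|\nabla_w\bar f|\ge\rho-C\sqrt T\ge1$. Otherwise,

$$\nabla_w\bar f=\sum_i(\partial_iF)v_i+t\,w/|w|,\qquad t=(|w|-\rho)_+.$$

Its squared norm is at least

$$\|\nabla_zF\|_2^2+t^2-2tCT/\rho\ \ge\ \|\nabla_zF\|_2^2-(CT/\rho)^2.$$

For large $C_0$, this gives $|\nabla\bar f|\ge c_0/2$. Finally, $\nabla\bar f\in E$. ∎

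**Scaling.** Put $\epsilon'=2\epsilon/c_2$, and define

$$T=\Big\lfloor\frac{L\Delta}{40C_1\epsilon'^2}\Big\rfloor,\qquad f(x)=\frac{C_1\epsilon'^2}{L}\,\bar f\Big(\frac{Lx}{C_1\epsilon'}\Big).$$

Then $f$ satisfies the gap and smoothness assumptions. Its gradient norm is at least $2\epsilon$ whenever $z_T\le1$, and noise sizes are multiplied by $\epsilon'$. We work with $\bar f$ below and draw the instance at random. Averaging then yields a fixed hard instance.

### B.3 The Stages Are Passed in Order

The *level* of $x$ is $1+\max\{i:|z_i|>1\}$, with $\max\emptyset=0$. Put $\alpha_j(x)=a(z_{j-1})\Theta(|y|/6)$. If $x$ has level at most $j$ and $|y-u_j|\ge2\delta$, then

$$\nabla\bar f(x)=\nabla\bar f_j(x)-\nabla\big(\alpha_j(x)\langle u_j,y\rangle\big). \tag{3}$$

Here $\bar f_j$ is the construction with only $j-1$ stages and the same $\rho$, so it depends only on $u_{<j}$ and $v_{<j}$. The last term of (3) vanishes at levels below $j$.

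Both of our oracles are *layered*. At a point of level $j$, the reply is computed from $x$, $\nabla\bar f(x)$, $v_{j-1}$, and random data that may depend on $u_j$ but on no other hidden vector.

Define *run $j$* by modifying the oracle in two ways. It computes the level from $z_1,\dots,z_{j-1}$ only, and it uses the right side of (3) as the gradient. All runs share their randomness. In run $j$, let $\tau_j$ be the first time at level $j$, and let $\tau_j'$ be the first time with $|y-u_j|<2\delta$.

**Lemma 3.** Let the frame $(v_j)$ be uniformly random. Independently, let the $u_j$ be i.i.d. with $\sup_y\Pr(|y-u_j|<2\delta)\le e^{-cD}$. Outside an event of probability $1/10$, the true run can reach $z_T>1$ by time $N$ only if

$$\tau_1\le\tau_1'<\tau_2\le\tau_2'<\dots<\tau_T\le\tau_T'\le N. \tag{4}$$

*Proof.* Given $v_{<j}$ and run $j$, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a space of dimension at least $d_1-T$. Also $|\Theta(|w|/2\rho)w|\le4\rho$. A given iterate therefore has $|z_i|>1$ with probability at most $2\exp(-(d_1-T)/(32\rho^2))$. Exclude these events for all $i\ge j$ and $t\le N$.

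Up to time $\tau_j$, run $j$ is independent of $u_j$. We can thus also exclude $\tau_j'<\min\{\tau_j,N+1\}$ for all $j$, at cost $T(N+1)e^{-cD}$. The total excluded probability is at most $1/10$.

By (3), the true run and run $j+1$ now agree with run $j$ through time $\min\{N,\tau_j'\}$. During this time their level is at most $j$. Hence reaching $z_T>1$ requires $\tau_T'\le N$, and $\tau_{j+1}>\min\{N,\tau_j'\}$ for each $j<T$. Backward induction gives (4). ∎

## Appendix C. Proofs of Theorems 2 and 5

### C.1 Concealing a Vector

Define the *size* of a random vector $U$ as $\kappa^{-1}\sum_i(\mathbb EU_i^2)^{1/2}$. For a random matrix, define it as $\kappa^{-1}\operatorname{tr}(\mathbb EUU^\top)^{1/2}$.

**Lemma 4.** Let $k\ge0$ be an integer, with $2^k\le r$ in the matrix case. There are a random *mask* $\theta$ and a law $\nu$ with the following property. For every $\|u\|\le1$, there is a law $\mu_{\theta,u}$ with mean $u$ and size at most $\Gamma$, such that $\nu_u=\mathbb E_\theta\mu_{\theta,u}$ satisfies

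$$\int(d\nu_u/d\nu)^2\,d\nu\le e^\Lambda .$$

The parameters are as follows.

| | $\Gamma^2$ | $\Lambda$ |
|---|---|---|
| Vectors | $4(k+1)^3$ | $2+d\,2^{-k}$ |
| Matrices | $(1+2^k)(k+1)^3$ | $Cr^24^{-k}$ |

*Proof.* The mask is a nested sequence of orthogonal projections $I=P_0,\dots,P_k$. Put $R_i=P_i-2P_{i+1}$ for $i<k$, and $R_k=P_k$. Then $\sum_i2^iR_i=I$. Each sample uses a fresh uniform index $J\in\{0,\dots,k\}$.

**Vectors.** Let $P_{i+1}$ keep each coordinate of $P_i$ independently with probability $1/2$. Draw a fresh vector $b$ of independent signs with mean $u$, and return

$$U=(k+1)2^JR_Jb .$$

Given the mask, the mean is $u$, and the size is at most $\sqrt{k+1}\sum_i2^i\operatorname{tr}(P_i)/d$. This bound has expectation $(k+1)^{3/2}$.

Let $\nu$ be the unconditional law of $U$ for $u=0$. Revealing $(J,P_J)$ can only increase the second moment of the likelihood ratio. For $J<k$, the signs of $R_Jb$ are uniform given $P_J$, so the ratio is $1$. For $J=k$, its second moment is

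$$\mathbb E\prod_{i:(P_k)_{ii}=1}(1+u_i^2)\le(1+2^{-k})^d.$$

Finally, condition the mask on the size bound being at most twice its expectation. This event has probability at least $1/2$, so the second moment grows by a factor of at most $4$.

**Matrices.** Let $P_{i+1}$ project onto a uniformly random half-dimensional subspace of the range of $P_i$. With a fresh standard Gaussian matrix $Z$, return

$$U=(k+1)2^J\big(R_Ju+\sqrt{2^k/r}\,P_JZ\big).$$

Given the mask, the mean is $u$, and

$$\mathbb EUU^\top\preceq(k+1)(1+2^k)\sum_i4^iP_i.$$

Since $\operatorname{tr}P_i=r2^{-i}$, the size bound follows.

Again let $\nu$ be the law for $u=0$, and reveal $(J,P_J)$. The standard formula for Gaussian mixtures gives the conditional second moment

$$\mathbb E\exp\big(r2^{-k}\operatorname{tr}(u^\top RR'u)\big),$$

where $R,R'$ are conditionally independent copies of $R_J$. If $J=k$, the trace is at most $r2^{-k}$, as required.

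If $J<k$, put $s=\operatorname{rank}P_J$. On the range of $P_J$, we have $R'=O\operatorname{diag}(I_{s/2},-I_{s/2})O^\top$, with $O$ uniform in $SO(s)$. For fixed $R$, the trace has mean zero and is $2\sqrt s$-Lipschitz in $O$ for the Frobenius norm. A centered $\ell$-Lipschitz function $\varphi$ on $SO(s)$ satisfies $\mathbb Ee^{t\varphi}\le e^{Ct^2\ell^2/s}$ (Meckes, 2019, Chapter 5; for $s=2$, use boundedness). This gives $\exp(Cr^24^{-k})$. ∎

### C.2 The Oracle

Draw the $u_j$ uniformly from $\mathcal U$. Draw an independent mask $\theta_{j,x}$ for every level $j$ and every $x$ in the rescaled set $\mathcal X$. These masks are part of the instance.

At a point $x\in\mathcal X$ of level $j\le T$, the oracle draws three independent variables:

- $\xi\sim\operatorname{Bernoulli}(p)$;
- $U\sim\mu_{\theta_{j,x},u_j}$;
- $\zeta\in\{\pm12\}$, with mean $\langle u_j,y\rangle$ if $|y|\le12$ and mean zero otherwise.

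It returns

$$g=\nabla\bar f(x)+\nabla\big(\alpha_j\langle u_j,y\rangle\big)-\frac\xi p\big(\alpha_jU+\zeta\nabla\alpha_j\big).$$

At all other points, it returns the exact gradient.

The oracle is unbiased, because $\alpha_j$ and $\nabla\alpha_j$ vanish for $|y|\ge12$. We have $\|\nabla\alpha_j\|_\circ\le C$, and $\operatorname{tr}(\cdot)^{1/2}$ is subadditive on positive semidefinite matrices. Hence the noise has size at most $C\Gamma/\sqrt p$. The choice $p=(C\Gamma\epsilon'/\sigma)^2$ gives Assumption 2a or 2b, provided that $p\le1$.

Call a step *active* if $\xi=1$.

**Lemma 5.** Let $K=\lfloor c_1D/(4(M+\Lambda+2))\rfloor$. The probability that $\tau_j\le\tau_j'\le N$ and $[\tau_j,\tau_j')$ contains at most $K$ active steps is at most $(N+1)e^{-c_1D/4}$.

*Proof.* We draw the samples at every point in advance and erase loops, as in Wilson (1996).

Consider run $j$. Condition on $\omega$, all coins $\xi_t$, the vectors $u_{<j},v_{<j}$, and all masks and samples of lower levels. Call a step *informative* if it is active and taken at level $j$.

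At an uninformative step, the next point and state are fixed functions of $(t,x_t,s_t)$. At an informative step, they also depend on the sample $Y_{x_t,t}=(U,\zeta)$. In particular, the conditioning fixes $\tau_j$, the first $K$ active times from $\tau_j$ onward, and the point $o_1$ of the first informative step.

Given $u_j$, the families $(Y_{x,t})_t$ are independent across $x$. Relative to $\nu\otimes\operatorname{Unif}\{\pm12\}$, each single sample has a likelihood ratio with second moment at most $2e^\Lambda$.

**Certificates.** A certificate consists of a subset $t_1<\dots<t_h$ of those $K$ times, a state $s^l$ for each $t_l$, and a final time $t\le N$. There are at most $(N+1)2^{(M+1)K}$ certificates.

To replay a certificate, start from $o_1$. At round $l$, perform step $t_l$ from $(o_l,s^l)$ with the sample $Y_{o_l,t_l}$. Then follow uninformative steps until the next informative one, and call its point $o_{l+1}$. In the last round, stop instead at time $t$ and output the current point. Abort if some $o_l$ repeats or if these instructions cannot be followed. For $h=0$, follow uninformative steps from time $0$ to time $t$.

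**The event has a certificate.** Suppose that the event in the lemma occurs. Let $t_1$ be the last informative step before $\tau_j'$ taken at $o_1$. Let $o_2$ be the point of the next informative step, let $t_2$ be the last such step at $o_2$, and continue in this way. These points are distinct. With the true states and $t=\tau_j'$, the replay outputs a point satisfying $|y-u_j|<2\delta$.

**A fixed certificate rarely succeeds.** Its replay reads at most $K$ samples, each at a point it has not used before. Given $u_j$ and the earlier samples, each therefore has its marginal law. So the likelihood ratio of the whole sequence, relative to independent reference samples, has second moment at most $(2e^\Lambda)^K$.

Under the reference law, the output is independent of $u_j$, and it succeeds with probability at most $e^{-c_1D}$. By Cauchy–Schwarz, the true success probability is at most $(2e^\Lambda)^{K/2}e^{-c_1D/2}$. A union bound over certificates completes the proof. ∎

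### C.3 Completing the Proofs

Take $N=\lfloor T(K+1)/(10p)\rfloor$. Outside the events excluded by Lemmas 3 and 5, reaching $z_T>1$ by time $N$ requires at least $T(K+1)$ active steps. By Markov's inequality, the total success probability is at most

$$\tfrac1{10}+T(N+1)e^{-c_1D/4}+\tfrac1{10}\le\tfrac14 .$$

Moreover, $N\ge c(K+1)N_\star/\Gamma^2$.

For vectors, choose $k=\lceil\log_2H\rceil$. Then $\Lambda=O(M+1)$, $K+1\ge cH$, and $\Gamma^2=O(\log^3(2H))$.

For matrices, choose $k=\lfloor\log_4\max\{1,r^2/(M+1)\}\rfloor$. Again $\Lambda=O(M+1)$ and $K+1\ge cH$, while $\Gamma^2=O(\sqrt H\log^3(2H))$.

In both cases, the hypothesis on $\sigma$ gives $p\le1$. Theorems 2 and 5 follow. ∎

## Appendix D. Proof of Theorem 3

### D.1 Two Information Inequalities

Information is measured in nats. The *total correlation* of a family $(X_\ell)$ is $\sum_\ell I(X_\ell;X_{<\ell})$. It bounds every $I(X_\ell;X_{-\ell})$, and it does not increase when the variables are processed separately. If the variables are independent, then conditioning on a discrete variable $\Pi$ creates expected total correlation at most the entropy of $\Pi$.

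The first lemma is a version of Shearer's inequality that tolerates some knowledge of the hidden subset.

**Lemma 6.** Let $b$ be uniform on $\{\pm1\}^J$ and independent of $\mathcal T$. Let $G$ be a function of $\mathcal T$ that is a uniformly random subset of $J$ of a fixed size at most $q|J|$. If $I(\mathcal T;b,Y)\le B$, then

$$I(b_G;Y\mid\mathcal T)\le8q\,I(b;Y)+6B.$$

*Proof.* Put $\mu_i=\mathbb E[b_i\mid Y,b_{<i}]$ and $\mu_i'=\mathbb E[b_i\mid Y,b_{<i},\mathcal T]$. The chain rule gives

$$I(b_G;Y\mid\mathcal T)\le\mathbb E\sum_{i\in G}\mu_i'^2\le2\,\mathbb E\sum_{i\in G}\mu_i^2+2\,\mathbb E\sum_{i\in J}(\mu_i'-\mu_i)^2 .$$

By Pinsker's inequality, the last term is at most $4B$, and $\mathbb E\sum_{i\in J}\mu_i^2\le2I(b;Y)$.

For fixed $t_i\in[0,1]$, Maclaurin's inequality gives $\mathbb E\exp(\sum_{i\in G}t_i)\le\exp(2q\sum_{i\in J}t_i)$. Since $I(G;b,Y)\le B$, the Donsker–Varadhan inequality yields

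$$\mathbb E\sum_{i\in G}\mu_i^2\le B+2q\,\mathbb E\sum_{i\in J}\mu_i^2.$$

Combining these bounds proves the claim. ∎

The second lemma says that nearly independent increments with bounded partial sums are hard to read through noise.

**Lemma 7.** Let $X_1,\dots,X_K\in\mathbb R^d$ take finitely many values and have total correlation at most $B$. Suppose that every partial sum has Euclidean variance at most $v$. Then, for independent standard Gaussian vectors $Z_\ell$,

$$\sum_\ell I(X_\ell;\sqrt\lambda X_\ell+Z_\ell)\le6\lambda v+5K^2B .$$

*Proof.* Define

$$\Phi(\lambda)=\sum_\ell\min_{Y_\ell}\Big\{I(X_\ell;Y_\ell)+\lambda\,\mathbb E\|X_\ell-\mathbb E[X_\ell\mid Y_\ell]\|_2^2\Big\}.$$

Each minimum is over channels from $X_\ell$, and it is attained because $X_\ell$ is finitely valued. The Gaussian capacity bound, applied given $Y_\ell$, shows that the sum in the lemma is at most $\Phi(\lambda)$.

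Apply the minimizing channels independently. Write $Y=(Y_\ell)$, and let $V(\lambda)$ be the sum of their squared errors. Comparing $Y_\ell$ with the competitor $(Y,X_{-\ell})$ gives

$$\mathbb E\big\|\mathbb E[X_\ell\mid Y,X_{-\ell}]-\mathbb E[X_\ell\mid Y_\ell]\big\|_2^2\le I(X_\ell;X_{-\ell})/\lambda\le B/\lambda. \tag{5}$$

Let $e_\ell=X_\ell-\mathbb E[X_\ell\mid Y]$. Every partial sum of the $e_\ell$ has second moment at most $v$. The sum $\sum_{i<\ell}e_i$ is a function of $(Y,X_{-\ell})$. By (5), its expected inner product with $e_\ell$ has magnitude at most $\sqrt{vB/\lambda}$. Therefore

$$\sum_\ell\mathbb E\|e_\ell\|_2^2\le v+2K\sqrt{vB/\lambda}.$$

Conditioning on $Y_\ell$ instead of $Y$ increases the $\ell$-th error by at most $\min\{B/\lambda,4v\}\le2\sqrt{vB/\lambda}$. Thus $V(\lambda)\le v+4K\sqrt{vB/\lambda}$.

Finally, $\Phi(\lambda)\le\Phi(\lambda/2)+(\lambda/2)V(\lambda/2)$, and $\Phi(0+)=0$. Iterating gives $\Phi(\lambda)\le\lambda v+10K\sqrt{\lambda vB}$, which implies the claim. ∎

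### D.2 The Oracle

Set

$$W=\lfloor(d/M')^{1/36}\rfloor,\qquad A=W^{1/20},\qquad n=W^{12}.$$

The hypothesis $d\ge CM'$ lets us assume that $W$ exceeds any given constant.

Choose uniformly random disjoint sets $G_1,\dots,G_n,S\subset[d]$. Each *group* $G_k$ has size $\lfloor d/(n+W^6)\rfloor$, and $|S|=W^6|G_1|\le d/W^6$. At most $3d/W^6$ coordinates lie outside the groups.

Let $P$ be the projection onto $E_2$, and draw independent $\psi_j\sim N(0,I_d)$. Set $u_j=P\psi_j$ if $|P\psi_j|\le1$, and $u_j=0$ otherwise. By the choice of $\delta$ and Gaussian concentration,

$$\sup_y\Pr(|y-u_j|<4\delta)\le e^{-cd}. \tag{6}$$

Let $m_j$ equal $\psi_j$ clipped to $[-A,A]$ on the groups, and zero elsewhere. Then

$$u_j-m_j=-(I-P)\psi_j+e_j,\qquad \mathbb E|e_j|^2\le CW^{-3}, \tag{7}$$

where $e_j=(u_j-P\psi_j)+(\psi_j-m_j)$.

At a point of level $j$, the reply is the sum of two independent parts. At level $T+1$, we take $\alpha_j=0$ and $m_j=0$.

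The first part is zero except on a *clock step*, which has probability $p'=\min\{1,T^2p\}$. On such a step, round $\nabla_w\bar f$ without bias to the grid of spacing $d_1^{-1/2}$ in an orthonormal basis of $E_1$. Return the result divided by $p'$.

The second part is zero except in two mutually exclusive cases.

- **A reveal**, with probability $p$. Return $(\nabla_y\bar f+\alpha_jm_j+Z)/p$, where $Z\sim N(0,I_d)$.
- **A slot**, with probability $np$. Draw a uniform label $k\in[n]$. Draw a vector $b$ of independent signs on $J=S\cup G_k$, with means $m_{j,i}/A$, and zero elsewhere. With probability $\alpha_j(x)$, *deliver* $-Ab/p$. Otherwise return zero.

Slots contribute mean $-\alpha_jm_j$, so the oracle is unbiased.

Take $\pi_i$ proportional to $1+W^6\mathbf 1_{i\in S}$. These unnormalized weights have average at most $2$. Since $|\nabla_w\bar f|\le CT$ and $|\nabla_y\bar f|\le C$, clock steps and reveals contribute $O(A^2/p)$ to the normalized adaptive variance. Slots contribute at most

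$$\frac{2A^2}{p}\Big(1+\frac{|S|}{d}\cdot\frac n{W^6}\Big)\le\frac{4A^2}p.$$

Hence $p=(CA\epsilon'/\sigma)^2$ gives Assumption 4a. The hypothesis on $\sigma$ ensures that $(n+1)p\le1$.

Put $N=\lfloor TW/(2p)\rfloor$. Call stage $j$ *short* if $\tau_j\le\tau_j'\le\min\{N,\tau_j+W/p\}$.

**Lemma 8.** Each stage is short with probability at most $1/20$.

This lemma implies Theorem 3. Indeed, (4) requires at least $T/2$ short stages, which has probability at most $1/10$ by Markov's inequality. Lemma 3 adds another $1/10$. Finally,

$$N\ge cWN_\star/A^2\ge c(d/M')^{1/40}N_\star.$$

### D.3 Proof of Lemma 8

**Step 1: A short transcript.** Consider run $j$, and write $\psi=\psi_j$ and $\tau=\min\{\tau_j,N\}$. The *schedule* lists the clock steps, reveals, slots and labels among the next $\lfloor W/p\rfloor$ steps. It is independent of the instance and of the history before $\tau$.

By Chernoff bounds, with probability tending to $1$ as $W$ grows, the schedule has at most $2T^2W$ clock steps, $2W$ reveals, and $2W$ slots of each label. Fix such a schedule. Stop the run at

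$$t^*=\max\{\tau,\min\{\tau_j',\tau+\lfloor W/p\rfloor\}\}.$$

Draw the sign vectors of all levels for every slot in advance. Let $b_\ell$ be the level-$j$ vector of slot $\ell$, with support $J_\ell$. Let $\mathcal S$ consist of $\omega$, the sets $S$ and $G_k$, the vectors $\psi_{<j}$ and $v_{<j}$, the triple $(\tau,x_\tau,s_\tau)$, and the sign vectors of lower levels. Then $\mathcal S$ is independent of $\psi$, and the $b_\ell$ are independent given $(\mathcal S,\psi)$.

The transcript $\Pi$ records:

- $\tau$, $t^*$, and all clock replies;
- for each slot, its level, whether it was delivered, and the states before and after it;
- for each reveal, its level $i$ and, to accuracy $W^{-2}$, the vector $z_{<j}$ and the numbers $\alpha_i(x)$ and $\langle u_j,y\rangle\mathbf 1_{|y|\le12}$.

A clock reply takes $O(d_1\log d)$ bits, and there are at most $2W^{13}$ slots. So $\Pi$ takes at most $e^B$ values, where $B=CW^{13}M'$.

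The reveals divide time into at most $2W+1$ *windows*. In each window, call the last delivered level-$j$ slot *final*. For every other delivered level-$j$ slot $\ell$, let $X_\ell$ be the increment of $y$ at that step. For all remaining slots, set $X_\ell=0$. These increments have three properties.

(a) $X_\ell$ is a function of $(\omega,\Pi,J_\ell,b_\ell)$, because the optimizer is write-only.

(b) Every other increment is determined by $\mathcal S$, $\Pi$, the final sign vectors, and the reveal replies received so far.

(c) Within a window, every partial sum of the $X_\ell$ is within distance $24$ of a function of $(\mathcal S,\Pi)$. Indeed, $|y|\le12$ at each delivered level-$j$ slot, and the increments strictly between two consecutive such slots are determined by $(\mathcal S,\Pi)$.

**Step 2: The window sums reveal little about $\psi$.** For each window $\mathcal W$ and slot $\ell$, use fresh standard Gaussian vectors to define

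$$O_{\mathcal W}=W^{3/2}\sum_{\ell\in\mathcal W}X_\ell+Z_{\mathcal W},\qquad V_\ell=\sqrt{2W^4}\,X_\ell+Z_\ell .$$

Write $O=(O_{\mathcal W})$ and $I_\ell=I(X_\ell;V_\ell\mid\Pi,\mathcal S,\psi)$. Apply Lemma 7 in each window, conditionally on $(\Pi,\mathcal S,\psi)$. By (c), we may take $v=24^2d$. This gives

$$\sum_\ell I_\ell\le C(W^5d+W^{26}B). \tag{8}$$

Let $\mathcal S_k$ consist of $\mathcal S$, the coordinates of $\psi$ outside $G_k$, and the $b_\ell$ with labels other than $k$. It is independent of $\psi_{G_k}$. The chain rule therefore gives

$$I(\psi;\Pi,O\mid\mathcal S)\le B+\sum_kI(\psi_{G_k};\Pi,O\mid\mathcal S_k).$$

The first term accounts for the coordinates outside the groups, which affect $O$ only through $\Pi$.

Given $(\Pi,\mathcal S_k)$, we can simulate $O$ from the $V_\ell$ of label $k$. In each window, sum them, divide by $\sqrt{2W}$, and add the known terms and independent noise. This is possible because the label occurs at most $2W$ times. Given also $\psi$, these $V_\ell$ have expected total correlation at most $B$. Hence

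$$I(\psi_{G_k};\Pi,O\mid\mathcal S_k)\le2B+\sum_{\ell\text{ of label }k}I(\psi_{G_k};V_\ell\mid\Pi,\mathcal S_k).$$

Fix one such slot and drop its index. Given $(b_{G_k},\mathcal S_k)$, the signs $b_S$ are independent of $\psi_{G_k}$. By (a),

$$I(\psi_{G_k};V\mid\Pi,\mathcal S_k)\le B+I(b_{G_k};\Pi,V\mid\mathcal S_k).$$

Given $(\omega,J)$, the vector $b$ is uniform and independent of $\mathcal S_k$. The group $G_k$ is a uniform subset of $J$ of relative size at most $W^{-6}$. Property (a) also gives $I(\mathcal S_k;b,\Pi,V\mid\omega,J)\le B$. So Lemma 6 yields

$$I(b_{G_k};\Pi,V\mid\mathcal S_k)\le8W^{-6}I(b;\Pi,V\mid\omega,J)+6B .$$

By the chain rule and (a) once more,

$$I(b;\Pi,V\mid\omega,J)\le B+I(\mathcal S,\psi;b,\Pi\mid\omega,J)+I_\ell\le2B+|G_k|+I_\ell .$$

Sum over the slots and use (8). Since $|G_k|\le d/W^{12}$, we obtain

$$I(\psi;\Pi,O\mid\mathcal S)\le C(d/W+W^{20}B)\le Cd/W .$$

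Let $\mathcal K$ consist of $\mathcal S$, $\Pi$, $O$, the final sign vectors, and $(I-P)\psi$. The final sign vectors contain $O(d/W^5)$ bits, and $P\psi$ is independent of $(\mathcal S,(I-P)\psi)$. Thus

$$I(P\psi;\mathcal K)\le Cd/W. \tag{9}$$

**Step 3: The reveals add little.** Write $Y_i=\mu_i+Z_i'$ for $p$ times the second part of the $i$-th reveal reply, where $Z_i'$ is its Gaussian noise. Set $\mu_i=0$ if the run has already stopped.

By (b), we can estimate $y$ at this reveal from $(\mathcal K,Y_{<i})$, replacing each earlier window sum by $W^{-3/2}PO_{\mathcal W}$. The error is a sum of projected Gaussian noises, with mean square at most $CW^{-2}$.

At level $j$, equations (3) and (7) give

$$\mu_i=\nabla_y\bar f_j-\langle u_j,y\rangle\nabla_y\alpha_j+\alpha_j(I-P)\psi-\alpha_je_j .$$

At a lower level $l$, we have $\mu_i=\nabla_y\bar f_j+\alpha_lm_l$. The maps $\nabla_y\bar f_j$ and $\nabla_y\alpha_j$ are known $C$-Lipschitz functions of $(z_{<j},y)$. Using the numbers recorded in $\Pi$, we obtain an estimate $\hat\mu_i$ from $(\mathcal K,Y_{<i})$ with $\mathbb E|\mu_i-\hat\mu_i|^2\le CW^{-2}$.

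Let $\mathcal P_i$ consist of $\mathcal S$, $\psi$, all $b_\ell$ and $Z_{\mathcal W}$, and the history before this reveal. The noise $Z_i'$ is independent of $\mathcal P_i$, and $\mu_i-\hat\mu_i$ is a function of $\mathcal P_i$. Writing $h$ for differential entropy, the Gaussian maximum-entropy bound gives

$$h(Y_i\mid\mathcal K,Y_{<i})\le h(Z_i')+Cd/W^2 .$$

On the other hand, $(\mathcal K,Y_{<i},P\psi,\mu_i)$ is a function of $(\mathcal P_i,\Pi)$. Hence

$$h(Y_i\mid\mathcal K,Y_{<i},P\psi)\ge h(Z_i'\mid\mathcal P_i,\Pi)\ge h(Z_i')-B .$$

Subtract these two bounds, sum over at most $2W$ reveals, and add (9). This gives

$$I(P\psi;\mathcal K,(Y_i))\le Cd/W.$$

**Step 4: The target is not reached.** As in Step 3, $(\mathcal K,(Y_i))$ determines an estimate $\hat y$ of $y$ at time $t^*$, with mean squared error at most $CW^{-2}$. If the stage is short, then either this error exceeds $\delta$ or $|\hat y-u_j|<3\delta$.

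The first event has probability $O(W^{-2})$. By (6) and Fano's inequality, the second has probability at most $(Cd/W+\log2)/(cd)=O(1/W)$. Adding the probability of a bad schedule, the total is at most $1/20$ for large $W$. ∎
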